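# Reconciling Pairwise Off-Policy Comparisons: The Price of Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

An online experiment gives every arm one score, so its verdicts are transitive. The off-policy counterpart of the Difference-in-Means estimator fits an optimal baseline to every *pair* of policies, and its verdicts can form cycles. We ask how much accuracy it costs to restore transitivity with $N$ logged records. We count this cost in degrees of freedom: the coefficient of $1/N^2$ in the worst-case excess error over each pair's oracle baseline.

Comparing pairs in isolation costs $O(1)$. We prove that comparing $K$ policies transitively costs $\Theta(\min\{\log K,N\})$ in the worst case. An exactly unbiased Doubly Robust estimator attains this rate, and the lower bound also covers biased estimators. For targeting policies evaluated on an A/B-test, we determine the rate in $N$ for every countable class that contains the two arms. One unbiased score per policy costs $O(1)$ if the class is finite, $\Theta(\log N)$ if it is infinite with finite VC dimension, and $\Theta(N)$ otherwise.

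## 1 Introduction & Motivation

Experiments on the web usually serve to choose among many candidate policies. Online, the Difference-in-Means (DiM) estimator subtracts one sample mean from another. If $A$ beats $B$ and $B$ beats $C$, then $A$ beats $C$ by the sum of the two margins.

Offline, Jeunen [11] identifies the counterpart of DiM as $\Delta\beta^\star$-IPS: Inverse Propensity Scoring with a variance-minimising baseline [8, 14]. That work also observes that estimating the baseline uses up a degree of freedom. Both statements concern a single pair of policies.

With three policies, the analogy fails. The baseline $\beta^\star$ depends on the pair, so the estimates need not add up, and they can prefer $A$ to $B$, $B$ to $C$ and $C$ to $A$. Can we have one score per policy, with every difference as accurate as if it had its own optimal baseline? We give three answers.

1. **A logarithmic price suffices.** For any $K$ policies, one Doubly Robust (DR) estimator matches every pair's oracle variance up to $96\log K$ degrees of freedom. It is exactly unbiased and assumes nothing about rewards beyond boundedness. Only policies that differ on the logged contexts count towards $K$.
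2. **A logarithmic price is necessary.** In the worst case no transitive estimator does better, even if it is biased and may exceed the oracle variance by a constant factor.
3. **Only three rates occur.** For targeting policies compared with each other and with the arms of an A/B-test, unbiased scores cost $O(1)$, $\Theta(\log N)$ or $\Theta(N)$. The thresholds of a single uplift model already cost $\Theta(\log N)$.

Recent work improves the comparison of one pair, through cross-fitted baselines [13], policy overlap [12, 15, 17] and pair-specific reward models [12]. Regressing on all $K$ importance weights at once, in the manner of Owen and Zhou [16], gives additive estimates but fits $K$ coefficients. DR estimation [7] with a consistent reward model is additive and asymptotically efficient, but this gives no uniform guarantee at a given $N$. Inconsistencies between pooled and partial comparisons are well known [6, 9, 10]. We know of no earlier bounds on the minimax cost of avoiding them.

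Technically, our upper bound is closest to multi-group learning, where one predictor competes with a different benchmark on each group [2, 19, 20]. Here, each pair has its own quadratic loss, which couples the predictions for all actions. We adapt the idea of defensive forecasting under several losses [5] and the multiplicative update of [4], and we borrow cyclic sample splitting from [1, 21]. Our lower bounds concern the estimates themselves, whether or not they come from a reward model.

## 2 Methodology, Background & Notation

The log $\mathcal D=\{(x_i,a_i,y_i)\}_{i=1}^N$ consists of i.i.d. records. Actions come from a finite set $\mathcal A$ and are drawn by a known logging policy $\pi_0$. Rewards lie in $[0,1]$, with conditional mean $\mu(x,a)$. An *environment* is a context distribution together with conditional reward laws, and both are unknown.

We compare policies from a countable class $\Pi$ with at least two members, all supported within the support of $\pi_0$. We write $K_N$ for the largest number of distinct restrictions of $\Pi$ to $N$ contexts. Logarithms are natural.

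### 2.1 Pairwise Off-Policy Estimation

*The optimal baseline.* For a pair $e=(\pi,\pi')$, define

$$
w_e(x,a)=\frac{\pi(a|x)-\pi'(a|x)}{\pi_0(a|x)},\qquad W_e=\sup|w_e|,
$$

and assume $W_e<\infty$. The estimand is $V_\Delta(e)=V(\pi)-V(\pi')=\mathbb E[w_ey]$. Since $\mathbb E[w_e|x]=0$, the sample mean of $w_e(y-\beta)$ is unbiased for every fixed $\beta$. Its smallest variance is $\sigma_e^2/N$, where

$$
\sigma_e^2=\min_\beta \mathrm{Var}\big(w_e(y-\beta)\big),\qquad 
\beta_e^\star=\frac{\mathbb E[w_e^2y]}{\mathbb E[w_e^2]}.
$$

In practice one plugs in $\hat\beta_e=\sum_i w_{e,i}^2y_i/\sum_iw_{e,i}^2$. We set it to $1/2$ if the denominator vanishes.

*Doubly Robust scores.* A reward model $f$ assigns each record and policy the score

$$
z_f(\pi)=\frac{\pi(a|x)}{\pi_0(a|x)}\big(y-f(x,a)\big)+\sum_{b\in\mathcal A}\pi(b|x)f(x,b).
$$

The difference for a pair is

$$
Z_e(f)=w_e\,(y-f)+\mathbb E[w_ef\,|\,x].
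$$

Its conditional mean $\tau_e(x)=\mathbb E[w_ey|x]$ does not depend on $f$. Its conditional variance $R_e(f|x)=\mathrm{Var}(Z_e(f)|x)$ is convex in $f$. A constant model $f\equiv\beta$ recovers $w_e(y-\beta)$.

### 2.2 Comparing Many Policies

*Targeting policies.* Consider a 50/50 A/B-test with actions $a=+1$ (treat) and $a=-1$ (control). A *targeting policy* treats exactly the contexts in some set $S$, and we identify it with that set. The two arms are the empty set $\varnothing$ and the full context space $\mathcal X$. For distinct policies, $w_{(S',S)}=2a(\mathbf 1_{S'}-\mathbf 1_S)$ and $W_e=2$.

A class *shatters* a set of contexts if it realises every treatment pattern on that set. Its VC dimension $v$ is the largest size of a shattered set. Sauer's lemma [18] states that $K_n\le\sum_{i\le v}\binom ni$. This is at most $(n+1)^v$, and at most $(3n/v)^v$ when $n\ge v$.

*A cycle.* Suppose that $S\subset S'$, and that $S'\setminus S$ holds $n_+$ treated and $n_-$ control records. The plug-in $\Delta\beta^\star$-IPS estimate is then the DiM within $S'\setminus S$, multiplied by $4n_+n_-/(N(n_++n_-))$. Consider these ten records:

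| Clicks / records | Treated | Control |
|---|---|---|
| Inside $S$ | 1 / 1 | 3 / 4 |
| Outside $S$ | 1 / 4 | 0 / 1 |

The estimator prefers $S$ to $\varnothing$ by $0.08$, $\mathcal X$ to $S$ by $0.08$, and $\varnothing$ to $\mathcal X$ by $0.2$. Simpson's paradox is therefore a preference cycle of $\Delta\beta^\star$-IPS.

*Counting degrees of freedom.* An estimator returns $\hat V_\Delta(\pi,\pi')=-\hat V_\Delta(\pi',\pi)$ for every pair. We distinguish two requirements.

- It is **transitive** if $\hat V_\Delta(\pi,\pi')>0$ and $\hat V_\Delta(\pi',\pi'')>0$ imply $\hat V_\Delta(\pi,\pi'')>0$.
- It is **additive** if $\hat V_\Delta(\pi,\pi')=\hat V(\pi)-\hat V(\pi')$ for some scores $\hat V$. This implies transitivity.

We say that it *spends $d$ degrees of freedom* if, for every environment and every pair,

$$
\mathbb E\big[(\hat V_\Delta(e)-V_\Delta(e))^2\big]\le\frac{\sigma_e^2}{N}+d\,\frac{W_e^2}{N^2}. \tag{1}
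$$

The name reflects that $\sigma_e^2/(N-d)\approx\sigma_e^2/N+d\sigma_e^2/N^2$, with $\sigma_e^2\le W_e^2/4$. Using the baseline $1/2$ for all pairs is additive and spends $N/4$.

*A note on per-policy baselines.* It is not enough to give each policy its own fixed baseline. Take one context and four equally likely actions, with deterministic rewards $0,0,1,1$. Let $\pi_1,\pi_2,\pi_3$ be uniform on $\{1,3\}$, $\{2,3\}$ and $\{2,4\}$. Both consecutive pairs have $\sigma_e^2=0$. Zero variance requires $\beta_1=\beta_2=0$ for the first pair and $\beta_2=\beta_3=1$ for the second. One of them must therefore lose a term of order $1/N$.

## 3 Pricing Transitivity

### 3.1 One Reward Model for All Pairs

We first show that, for every $\pi_0$, every $\Pi$ and every $N\ge6$, **there is an unbiased additive estimator that spends**

$$
d=12+48\log\binom{K_N}{2}\;\le\;96\log K_N. \tag{2}
$$

Let $n=\lfloor N/6\rfloor$, and split the log into three folds of at least $2n$ records each. Within a fold, a first batch of $n$ records fits the baselines $\hat\beta_e$. A second batch of $n$ records merges them into one action-aware model. That model scores the records of the next fold, in cyclic order.

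*Fitting the baselines.* Fix a pair and write $\ell_i(\beta)=w_{e,i}^2(y_i-\beta)^2$. This function is $2W_e^2$-Lipschitz on $[0,1]$.

Given $n+1$ records, let $\hat\beta^+$ be the plug-in baseline from all of them, and $\hat\beta^{(i)}$ the one that omits record $i$. Then $\hat\beta^+$ minimises $\sum_i\ell_i$. It is also a convex combination of $\hat\beta^{(i)}$ and $y_i$, with weight $w_{e,i}^2/\sum_jw_{e,j}^2$ on $y_i$. Hence $\sum_i|\hat\beta^{(i)}-\hat\beta^+|\le1$, which also holds when all weights vanish. It follows that

$$
\sum_i\ell_i(\hat\beta^{(i)})\le\sum_i\ell_i(\hat\beta^+)+2W_e^2\le\sum_i\ell_i(\beta_e^\star)+2W_e^2 .
$$

Take expectations, divide by $n+1$ and subtract $V_\Delta(e)^2$. For a record independent of the first batch, this gives

$$
\mathrm{Var}(\tau_e(x))+\mathbb E\,R_e(\hat\beta_e|x)\le\sigma_e^2+\frac{2W_e^2}{n+1}. \tag{3}
$$

*Merging the baselines at one context.* Condition on the first batch and on all $N$ contexts. Identify policies that agree on those contexts, which leaves $M\le\binom{K_N}2$ unordered pairs. Identified policies receive equal scores under any model, so they need no further attention.

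For each remaining pair, let $\hat W_e\in(0,W_e]$ be the largest $|w_e(x,a)|$ over logged contexts and supported actions. Put $\omega_e=w_e/\hat W_e$. At a logged context $x$, a prediction vector $f\in[0,1]^{\mathcal A}$ defines

$$
u_e(f)=\frac{Z_e(f)-Z_e(\hat\beta_e)}{\hat W_e}=\omega_e\,(\hat\beta_e-f(a))+\mathbb E[\omega_ef\,|\,x],
\qquad
\epsilon_e(f)=\omega_e\,(y-f(a)).
$$

We have $|u_e|\le2$, $|\epsilon_e|\le1$ and $\mathbb E[u_e|x]=0$. Since $Z_e(f)/\hat W_e-\epsilon_e(f)$ is constant given $x$,

$$
R_e(f|x)-R_e(\hat\beta_e|x)=\hat W_e^2\;\mathbb E\big[2u_e\epsilon_e-u_e^2\,\big|\,x\big]. \tag{4}
$$

For positive weights $\lambda=(\lambda_e)$, define

$$
F_\lambda(x)\in\operatorname*{arg\,min}_{f\in[0,1]^{\mathcal A}}\;\sum_e\lambda_e\,\mathbb E\big[u_e(f)^2\,\big|\,x\big],
$$

breaking ties by least norm. This is a convex quadratic programme. It can be solved without knowing the environment, because $u_e$ does not involve $y$.

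The true mean vector $\mu=\mu(x,\cdot)$ is feasible. At $f=F_\lambda(x)$, the derivative of the objective towards $\mu$ is therefore non-negative:

$$
\sum_e\lambda_e\,\mathbb E\big[u_e(f)\,(u_e(\mu)-u_e(f))\,\big|\,x\big]\ge0.
$$

Up to a term that is constant given $x$, we have $u_e(\mu)-u_e(f)=-\omega_e(\mu-f)=-\mathbb E[\epsilon_e(f)|x,a]$. So, in every environment,

$$
\sum_e\lambda_e\,\mathbb E[u_e\epsilon_e\,|\,x]\le0\qquad\text{at } f=F_\lambda(x). \tag{5}
$$

*Learning the weights.* Start from $\lambda_e^1=1$. On record $t$ of the second batch, predict $F_{\lambda^t}(x_t)$ and update

$$
\lambda_e^{t+1}=\lambda_e^t\left(1+\tfrac14u_{e,t}\,\epsilon_{e,t}\right).
$$

The fold's model is $\hat f=\frac1{n+1}\sum_{t=1}^{n+1}F_{\lambda^t}$.

For the analysis, fix a record $i$ of the next fold and append it as step $n+1$. By (5), $\sum_e\lambda^t_e$ is a positive supermartingale. Hence $\mathbb E\lambda_e^{n+2}\le M$, and Jensen's inequality gives $\mathbb E\log\lambda_e^{n+2}\le\log M$.

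Using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, we also have

$$
\log\left(1+\tfrac14u\epsilon\right)\ge\tfrac14u\epsilon-\tfrac1{16}u^2\ge\tfrac18(2u\epsilon-u^2).
$$

Sum over $t$, apply (4) and remove the conditioning:

$$
\sum_{t=1}^{n+1}\mathbb E\big[R_e(F_{\lambda^t}|x_t)-R_e(\hat\beta_e|x_t)\big]\le8W_e^2\log\binom{K_N}2 .
$$

The function $F_{\lambda^t}$ depends only on the first batch, the preceding $t-1$ records and the *unordered set* of all contexts. Swapping records $t$ and $i$ changes none of these and preserves the law of the log. We may thus replace $x_t$ by $x_i$ in every term. By convexity,

$$
\mathbb E\,R_e(\hat f|x_i)\le\mathbb E\,R_e(\hat\beta_e|x_i)+\frac{8W_e^2}{n+1}\log\binom{K_N}2. \tag{6}
$$

*Combining the folds.* Let $\hat V(\pi)$ be the mean of the $N$ scores $z_{\hat f}(\pi)$, each computed with the preceding fold's model. This estimator is additive. Write $Z_i$ for record $i$'s score difference for the pair $e$, and put $\xi_i=Z_i-\tau_e(x_i)$.

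Given all contexts and all other records, $\xi_i$ has mean zero. Now take two distinct records. With three cyclic folds, at least one of them, say $i$, lies outside the fold that trains the model for the other, $j$. Then $\xi_j$ does not depend on $(a_i,y_i)$, so $\mathbb E[\xi_i\xi_j]=0$.

The $\xi_i$ are also uncorrelated with every function of the contexts, and the $\tau_e(x_i)$ are i.i.d. The $Z_i$ are therefore uncorrelated, with common mean $V_\Delta(e)$. By (3), (6) and $n+1\ge N/6$,

$$
\mathrm{Var}\big(\hat V_\Delta(e)\big)=\frac1{N^2}\sum_i\mathrm{Var}(Z_i)\le\frac{\sigma_e^2}N+\frac{6W_e^2}{N^2}\left(2+8\log\binom{K_N}2\right).
$$

This proves (2). Applied to each pair separately, the construction spends only $12$ degrees of freedom, whatever the class. The growth in the lower bounds below is thus caused by requiring the comparisons to agree with each other.

*A note on Bessel's correction.* Because the $Z_i$ are uncorrelated with a common mean, $\sum_i(Z_i-\bar Z)^2/(N(N-1))$ is exactly unbiased for $\mathrm{Var}(\hat V_\Delta(e))$. The divisor needs no adjustment for the number of policies.

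*A note on regression adjustments.* The merging step does not need its benchmarks to be constant. Suppose each pair among $K$ policies has its own pre-trained model $g_e(x,a)\in[0,1]$, such as a CUPED adjustment or a $\Delta$-MRDR fit [12]. Taking $u_e=(Z_e(f)-Z_e(g_e))/\hat W_e$, the same proof gives (1) with $d=96\log K$ and with $\mathrm{Var}(Z_e(g_e))$ in place of $\sigma_e^2$.

### 3.2 A Lower Bound for Every Transitive Estimator

Let $\Pi$ be a class of targeting policies that shatters $v$ contexts. Fix $C\ge1$, and weaken (1) by replacing $\sigma_e^2$ with $C\sigma_e^2$. We show that **every transitive estimator with this guarantee, biased or not, has**

$$
d\ge c_C\min\{v,N\} \tag{7}
$$

whenever $\min\{v,N\}\ge v_C$. The positive constants $c_C$ and $v_C$ depend only on $C$.

The idea is to hide a split of the contexts into two nearly noiseless halves. The sign of the treatment effect is easy to find within each half. Transitivity then forces the estimator to find the overall sign, which is hard without knowing the split.

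*The environments.* Set

$$
h=\left\lfloor\frac{v-1}2\right\rfloor,\qquad\rho=\frac1{2112\,C},\qquad k=\min\{\rho h,N\},\qquad\gamma=\frac1{\sqrt{66k}}.
$$

Choose $v_C$ large enough that $\gamma\le\rho/2$. Arrange $2h$ shattered contexts into $h$ couples, call their union $A$, and give each context in $A$ probability $k/(2hN)$. A further shattered context takes the remaining probability and has reward zero.

Let $S$ contain one context from each couple, chosen uniformly and independently. For a sign $s\in\{-1,+1\}$, rewards are Bernoulli with means

$$
\mu(x,a)=\begin{cases}1-\rho+s\gamma a,&x\in S,\\ \rho+s\gamma a,&x\in A\setminus S.\end{cases}
$$

For every subset of $A$, fix a policy that treats exactly that subset of these $2h+1$ contexts. Write $\mathsf P_s$ for the law of the log, averaged over $S$.

*Transitivity finds the sign.* The pairs $(S,\varnothing)$ and $(A,S)$ both have effect $s\gamma k/N$. The baselines $1$ and $0$, respectively, show that both have $\sigma_e^2\le2\rho k/N$. By Markov's inequality, each estimate fails to have the strict sign $s$ with probability at most

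$$
\eta=\frac{2C\rho k+4d}{\gamma^2k^2}=\frac1{16}+\frac{264\,d}{k}.
$$

If both have sign $s$, then so does $\hat V_\Delta(A,\varnothing)$. The event $\{\hat V_\Delta(A,\varnothing)>0\}$ does not refer to $S$, so

$$
\mathrm{TV}(\mathsf P_+,\mathsf P_-)\ge1-4\eta. \tag{8}
$$

*The log hides the sign.* Contexts and actions have the same law under both signs. Given them, rewards are independent across couples. We bound each couple's Kullback–Leibler divergence using

$$
\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)\le\frac{(p-q)^2}{q(1-q)}.
$$

A couple visited once shows a Bernoulli reward with mean $\frac12+s\gamma a$, and contributes at most $17\gamma^2$. The expected number of such couples is at most $k$.

For a couple visited more often, revealing $S$ can only increase the divergence. Each of its records then contributes at most $16\gamma^2/\rho$. The expected number of these records is at most $k^2/h\le\rho k$.

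Altogether, $\mathrm{KL}(\mathsf P_+\|\mathsf P_-)\le33\gamma^2k=\frac12$. Pinsker's inequality gives $\mathrm{TV}\le\frac12$, so (8) forces $\eta\ge\frac18$. Hence $d\ge k/4224$, which proves (7).

A class of $K$ policies can shatter $\lfloor\log_2K\rfloor$ contexts. Together with (2) and the trivial bound $N/4$, this shows that **the worst-case price of transitivity is $\Theta(\min\{\log K,N\})$** for large $K$ and $N$.

### 3.3 A Lower Bound for Simple Policy Classes

Thresholds and disjoint segments have bounded VC dimension, so (7) says little about them. We now show that they are costly too, if we ask for unbiased scores.

Let $\Pi$ be a class of targeting policies containing $\varnothing$ and $\mathcal X$. Take $rm+1$ contexts, arranged as $r$ rows of length $m$ and one spare. A *transversal* $G$ consists of one context from each row. We say that $\Pi$ *switches* this grid if, for every transversal $G$, it has two policies whose restrictions to the $rm+1$ contexts are $S$ and $S\cup G$, for some $S$ disjoint from $G$.

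Suppose that $\Pi$ switches such a grid, with $m\ge400$ and $N\ge\frac12rm\log m$. Then **every unbiased additive estimator satisfying (1) has**

$$
d\ge\frac{r\log m}{144}. \tag{9}
$$

*Unbiasedness ties the estimate to the oracle.* Consider an environment whose reward law does not depend on the action, with mean $\mu(x)$. Let $e$ be a pair such that $\mu$ is almost surely constant where its policies disagree. Put $\phi=w_e(y-\mu(x))$, and let $\bar\phi$ be its sample mean. Then $V_\Delta(e)=0$ and $\sigma_e^2\le\mathbb E\phi^2$.

Since $\phi$ is bounded and $\mathbb E[\phi|x,a]=0$, tilting the reward laws by $1+\delta\phi$ gives a valid environment for small $|\delta|$. Its estimand is $\delta\,\mathbb E\phi^2$. Unbiasedness requires

$$
\mathbb E\Big[\hat V_\Delta(e)\prod_i(1+\delta\phi_i)\Big]=\delta\,\mathbb E\phi^2.
$$

Comparing the coefficients of $\delta$ gives the Cramér–Rao covariance identity $\mathbb E[\hat V_\Delta(e)\bar\phi]=\mathbb E\phi^2/N=\mathbb E\bar\phi^2$. With (1), we obtain

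$$
\mathbb E\big[(\hat V_\Delta(e)-\bar\phi)^2\big]=\mathbb E\big[\hat V_\Delta(e)^2\big]-\frac{\mathbb E\phi^2}N\le\frac{4d}{N^2}. \tag{10}
$$

*Additivity forces the estimator to learn the rewards.* Let $\kappa=\frac12\log m$. Give each grid context probability $\kappa/N$, and give the rest to the spare. Draw a transversal $G$ uniformly. Rewards are zero on $G$ and fair coin flips elsewhere, so their mean is $\mu_G=\frac12(1-\mathbf 1_G)$.

This mean is constant on each increment of the chain $\varnothing\subseteq S\subseteq S\cup G\subseteq\mathcal X$. So (10) applies to all three steps. The three estimates sum to $\hat V_\Delta(\mathcal X,\varnothing)$, and the three oracles sum to $\frac2N\sum_ia_i(y_i-\mu_G(x_i))$.

Define $T=\sum_ia_iy_i-\frac N2\hat V_\Delta(\mathcal X,\varnothing)$, a statistic that does not refer to $G$. The triangle inequality in $L^2$ gives

$$
9d\ge\mathbb E\Big[\Big(T-\sum_ia_i\mu_G(x_i)\Big)^2\Big]\ge\mathbb E\,\mathrm{Var}\Big(\sum_ia_i\mu_G(x_i)\,\Big|\,\mathcal D\Big)=\sum_i\mathbb E\,\mathrm{Var}\big(\mu_G(x_i)\,\big|\,\mathcal D\big). \tag{11}
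$$

The cross-terms vanish in the last step because the $a_i$ are independent fair signs, independent of $G$, the contexts and the rewards.

*The rewards are hard to learn.* Given the contexts, different rows are independent. Fix a row, and let $J$ be its element of $G$. Let $n_j$ count the visits to its $j$-th context, and put $P_j=\mathsf P(J=j|\mathcal D)$. The row's contribution to (11) is

$$
\tfrac14\,\mathbb E\sum_jn_jP_j(1-P_j)=\tfrac14\big(\kappa-\mathbb E[n_JP_J]\big).
$$

Let $L_j=2^{n_j}$ if all rewards seen at $j$ are zero, and $L_j=0$ otherwise. The average $\bar L=\frac1m\sum_jL_j$ is the likelihood ratio of the row's rewards against fair coins. Hence $\mathbb E[1/\bar L]\le1$ and $P_J=2^{n_J}/(m\bar L)$.

The count $n_J$ is binomial with mean $\kappa$. Differentiating its generating function gives $\mathbb E[n_J^22^{n_J}]\le(4\kappa^2+2\kappa)\exp(\kappa)$, where $\exp(\kappa)=\sqrt m$. By Cauchy–Schwarz and $m\ge400$,

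$$
\mathbb E[n_JP_J]\le\mathbb E\big[n_J\sqrt{P_J}\big]\le\sqrt{\frac{\mathbb E[n_J^22^{n_J}]}{m}}\le\kappa\sqrt{\frac{4+2/\kappa}{\sqrt m}}\le\frac\kappa2 .
$$

Each row thus contributes at least $\kappa/8$. So $9d\ge r\kappa/8$, which is (9).

### 3.4 Three Rates

Let $\Pi$ be any countable class of targeting policies that contains both arms. Write $d^\star(\Pi,N)$ for the infimum of $d\ge0$ over unbiased additive estimators. We show that, as $N\to\infty$,

$$
d^\star(\Pi,N)=\begin{cases}O(1)&\text{if $\Pi$ is finite,}\\ \Theta(\log N)&\text{if $\Pi$ is infinite with finite VC dimension,}\\ \Theta(N)&\text{if $\Pi$ has infinite VC dimension.}\end{cases} \tag{12}
$$

The upper bounds follow from (2), Sauer's lemma and the trivial bound $N/4$. The last lower bound is (7) with $C=1$. It remains to show that *every* infinite class costs at least of order $\log N$.

*Every large class switches a long row.* We use the minimality argument behind Bondy's theorem [3]. Take $K$ distinct policies, and a finite, inclusion-minimal set $X$ of contexts on which they remain distinct. Then $|X|\ge\log_2K$.

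By minimality, for each $x\in X$, two of the policies agree on $X\setminus\{x\}$ and differ at $x$. Their restrictions to $X$ are $S$ and $S\cup\{x\}$ for some $S$. So any $m+1$ elements of $X$ form a single row and a spare, and $\Pi$ switches this grid.

If $\Pi$ is infinite, $X$ can be made arbitrarily large. Taking $r=1$ and $m=\lfloor\sqrt N\rfloor$ in (9) gives

$$
d^\star(\Pi,N)\ge\frac{\log\lfloor\sqrt N\rfloor}{144}\qquad\text{for all }N\ge400^2.
$$

This completes the proof of (12).

*Dependence on the VC dimension.* For $N\ge v$, (2) gives $d^\star\le96\,v\log(3N/v)$, and this order cannot be improved in general. On an infinite countable context space, take $\mathcal X$ together with all sets of at most $r$ contexts. This class has VC dimension $r+1$ and switches every grid with $r$ rows. Choosing $m=\lfloor\sqrt{N/r}\rfloor$ shows that $d^\star=\Theta(r\log(N/r))$ for $N\ge400^2r$.

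*Dependence on the number of policies.* Suppose that $\Pi$ has $K$ members and VC dimension $v$. Sauer's lemma gives $K\le(|X|+1)^v$ for the set $X$ above. We apply (7) if $v\ge\sqrt{\log K}$, and (9) with $r=1$ and $m=|X|-1$ otherwise. For large $K$ and all sufficiently large $N$, this yields

$$
c\max\Big\{v,\frac{\log K}v\Big\}\le d^\star(\Pi,N)\le96\log K,
$$

with a universal constant $c>0$. Classes of bounded VC dimension, including $K$ nested thresholds and $K$ disjoint segments, thus cost $\Theta(\log K)$. Every class costs at least $c\sqrt{\log K}$.

## 4 Conclusions & Outlook

Online, DiM provides the optimal baseline and a consistent ranking together. Offline, the ranking has a price. For $K$ policies, it is at most of order $\log K$ degrees of freedom, and no transitive estimator improves on this in the worst case. The estimator that attains it merges action-agnostic baselines into one action-aware reward model. Such models therefore have a use even when nothing is assumed about the reward function: they make pairwise comparisons agree.

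Our results concern worst-case rates for bounded rewards and weights. The constants are not optimised, and the upper and lower ones are far apart. The $\log N$ lower bound in (12) uses unbiasedness and additivity, whereas (7) needs only transitivity. We leave open how the middle rate changes when those two requirements are relaxed, and whether every class of $K$ targeting policies containing both arms costs the full $\log K$ for large $N$.

## References

1. A. N. Avramidis and J. R. Wilson. A splitting scheme for control variates. *Operations Research Letters*, 1993.
2. A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. *ITCS*, 2020.
3. J. A. Bondy. Induced subsets. *Journal of Combinatorial Theory, Series B*, 1972.
4. N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
5. A. Chernov and V. Vovk. Prediction with expert evaluators' advice. *ALT*, 2009.
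6. Y. Ding, H.-M. Lin and J. C. Hsu. Subgroup mixable inference on treatment efficacy in mixture populations, with an application to time-to-event outcomes. *Statistics in Medicine*, 2016.
7. M. Dudík, D. Erhan, J. Langford and L. Li. Doubly robust policy evaluation and optimization. *Statistical Science*, 2014.
8. S. Gupta, O. Jeunen, H. Oosterhuis and M. de Rijke. Optimal baseline corrections for off-policy contextual bandits. *RecSys*, 2024.
9. D. B. Haunsperger and D. G. Saari. The lack of consistency for statistical decision procedures. *The American Statistician*, 1991.
10. K. Irish, J. Zubizarreta and A. Luedtke. Simple covariate adjustment for many estimands using stable balancing weights. arXiv:2609.01638, 2026.
11. O. Jeunen. Unifying on- and off-policy variance reduction methods. arXiv:2603.08370, 2026.
12. O. Jeunen. Accelerating A/B-tests with counterfactual estimation: Reducing variance through policy overlap. arXiv:2607.14604, 2026.
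13. O. Jeunen and S. Gupta. Additive control variates dominate self-normalisation in off-policy evaluation. arXiv:2602.14914, 2026.
14. O. Jeunen and A. Ustimenko. Δ-OPE: Off-policy estimation with pairs of policies. *RecSys*, 2024.
15. K. Konishi, M. Ushiku and Y. Saito. A more accurate algorithm comparison through A/B testing using offline evaluation methods. arXiv:2607.01958, 2026.
16. A. Owen and Y. Zhou. Safe and effective importance sampling. *Journal of the American Statistical Association*, 2000.
17. O. Sakhi, A. Gilotte and D. Rohde. Exploiting similarities in A/B testing with off-policy estimation. *KDD*, 2026.
18. N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.
19. H. Sun, E. Chzhen, L. Ganassali and G. Stoltz. A general condition for fast rates in multi-group learning. arXiv:2610.26198, 2026.
20. C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.
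21. N. Vlassis, A. Chandrashekar, F. Amat Gil and N. Kallus. Control variates for slate off-policy evaluation. *NeurIPS*, 2021.
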